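# The Optimal Worst-Case Rate for Integrating Nonadaptive Sketches in Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated singular value decomposition of Chen et al. averages the projection matrices of $N$ independent Gaussian sketches of width $\ell$ and converges at the Monte Carlo rate. We determine how much can be gained by giving the sketches an arbitrary joint distribution and nonnegative weights, both independent of the input. Consider $m\times n$ matrices, with $\ell<m\le n$ and $n\ge\max\{2\ell,3\}$, whose ratio $\sigma_{\ell+1}/\sigma_\ell$ after the power scheme is at most $\rho\le1/2$. Up to factors depending only on $n$, the smallest worst-case mean squared error of the integrated $\ell$-dimensional subspace is
$$N^{-1}\min\{\rho,\;N^{-1/(n-\ell)}\}.$$
Gaussian sketches therefore have the optimal order until $N$ reaches $\rho^{-(n-\ell)}$, and not beyond. The exponent involves $n-\ell$, although the sketches range over a manifold of dimension $\ell(n-\ell)$. The lower bound has explicit constants. The matching construction takes weighted sketches from a lattice built from a division algebra.

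## 1. Introduction

Low-rank approximation of a real $m\times n$ matrix rests on its singular value decomposition (SVD) $A=U\Sigma V^\top$. The main task is to find the span of the leading left singular vectors. Randomized algorithms approximate this span by the range of a sketch $(AA^\top)^qA\Omega$, where $\Omega$ has $\ell$ columns [13].

A single sketch is now well understood. Epperly and Webber [10] prove that rotation-invariant sketches are minimax optimal for the mean squared Frobenius error. Wang and Townsend [21] give the exact law of the largest principal angle for a Gaussian sketch.

Chen, Chang, Huang, Chen, Lin and Wang [6] introduced the integrated SVD (iSVD). It averages the projection matrices of $N$ independent Gaussian sketches and keeps the leading $\ell$ eigenvectors. They prove consistency and an error of order $N^{-1/2}$ as $N\to\infty$ in fixed dimensions. Related work treats the expected projection matrix [8], the averaging of projections in distributed principal component analysis [11], and the inefficiency of the case $\ell=1$ as a statistical estimator [16]. We know of no earlier error bounds for iSVD with dependent sketches.

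The iSVD is a Monte Carlo rule on the Grassmann manifold, so one may ask what a better cubature rule would achieve. Standard cubature rates depend on the dimension of the manifold [3, 4], which here is $\ell(n-\ell)$. Analogy with Beck's theorem on spherical caps [1] suggests a best error of $N^{-1/2-1/(2\ell(n-\ell))}$. We show that the best error is in fact $N^{-1/2-1/(2(n-\ell))}$. Our results cover all sketches and nonnegative weights chosen independently of $A$, and include the following.

- Theorem 2.2 determines the optimal worst-case error of the integrated subspace, jointly in $N$ and the singular value ratio, up to factors depending on $n$.
- Algorithm 1 constructs weighted sketches that beat the Monte Carlo rate uniformly over matrices with a gap (Theorem 3.5). It is a noncommutative version of Frolov's cubature rule [12].
- Theorem 4.1 gives an explicit lower bound for every $N$. Theorem 4.2 gives the same order for square matrices with only two distinct singular values.

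Section 2 sets up the problem. Section 3 presents the construction, Section 4 the lower bounds, and Section 5 the conclusions. Proofs are collected in the Appendix.

Throughout, $1\le\ell<m\le n$ and $n\ge\max\{2\ell,3\}$. The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $n$. The spectral and Frobenius norms are $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_F$.

| Notation | Meaning |
|---|---|
| $d$ | $n-\ell$, so that $d\ge\max\{\ell,2\}$ |
| $B$ | $(AA^\top)^qA$, for a fixed integer $q\ge0$ |
| $U_\ell,\ V_\ell$ | the leading $\ell$ left and right singular vectors |
| $\Pi$ | $U_\ell U_\ell^\top$ |
| $P(\Omega)$ | the orthogonal projection onto the range of $B\Omega$ |
| $P_\infty$ | $\mathbb E P(\Omega)$ for a standard Gaussian $n\times\ell$ matrix $\Omega$ |
| $\mathcal S_{r,k}$ | the $r\times k$ matrices with orthonormal columns |

## 2. Singular Value Decomposition via Designed Sketches

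### 2.1. Sketch Designs

A *design* $\mathcal D$ of size $N$ is a random collection of rank-$\ell$ matrices $\Omega_1,\dots,\Omega_N\in\mathbb R^{n\times\ell}$ and weights $w_i\ge0$ with $\sum_iw_i=1$. Its joint law is arbitrary but does not depend on $A$. Deterministic, antithetic and quasi-Monte Carlo choices are all included. The *Gaussian design* of [6] has independent standard Gaussian $\Omega_i$ and $w_i=1/N$.

Given a design, iSVD computes
$$\overline P=\sum_{i=1}^Nw_iP(\Omega_i),\qquad \overline Q\in\operatorname*{argmax}_{Q\in\mathcal S_{m,\ell}}\operatorname{tr}(Q^\top\overline PQ),$$
with any measurable rule for ties. As in [6, Section 4], we measure
$$\mathrm{err}=\|\overline Q\,\overline Q^\top-\Pi\|_{\rm sp}.$$
For $0<\rho<1$, let $\mathcal A_\rho$ be the set of $m\times n$ matrices with $\sigma_\ell>0$ and $(\sigma_{\ell+1}/\sigma_\ell)^{2q+1}\le\rho$. The worst-case mean squared error is
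$$\mathcal E(\mathcal D,\rho)=\sup_{A\in\mathcal A_\rho}\mathbb E\,\mathrm{err}^2 .$$
The map $A\mapsto B$ is a bijection that preserves singular vectors. We may therefore specify an input by giving $B$.

### 2.2. The Optimal Error

The first lemma compares the subspace error with the cubature error.

**Lemma 2.1.** *Let $A\in\mathcal A_\rho$.*

*(a) For every design, $\mathrm{err}\ge\|(I-\Pi)\overline P\,\Pi\|_{\rm sp}$.*

*(b) For every design and every $\alpha>0$, $\mathrm{err}\le C(1-\rho)^{-1}\|\alpha\overline P-P_\infty\|_F$.*

*(c) For the Gaussian design, $\mathbb E\|\overline P-P_\infty\|_F^2\le C\rho/N$.*

**Theorem 2.2 (Optimal error).** *Let $N\ge1$ and $0<\rho\le1/2$. The Gaussian design has $\mathcal E\asymp\rho/N$. Over all designs of size $N$,*
$$\inf_{\mathcal D}\mathcal E(\mathcal D,\rho)\asymp\frac1N\min\{\rho,\;N^{-1/d}\}.$$

The upper bounds follow from Lemma 2.1(b, c) and Theorem 3.5. The lower bounds follow from Theorem 4.1.

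## 3. Construction of Lattice Sketches

### 3.1. Background

For an $\ell$-element set $J\subset\{1,\dots,n\}$ and a square matrix $X\in\mathbb R^{d\times d}$, define $\Omega_J(X)\in\mathbb R^{n\times\ell}$ as follows. Its rows in $J$ form $I_\ell$, and its other rows form the first $\ell$ columns of $X$. The last $d-\ell$ columns of $X$ are dummy variables.

In the first $\ell$ columns, these maps are the standard charts of the Grassmann manifold. The uniform distribution has a smooth positive density in each chart. Multiply these densities by a smooth partition of unity subordinate to the charts, and by a smooth compactly supported probability density in the dummy variables. This gives fixed functions $0\le\chi_J\in C_c^\infty(\mathbb R^{d\times d})$ such that, for every $A$,
$$P_\infty=\sum_J\int\chi_J(X)P(\Omega_J(X))\,dX. \tag{3.1}$$

The construction has a geometric motivation. When $\rho$ is small, $P(\Omega)$ changes abruptly near the hypersurface $\det(V_\ell^\top\Omega)=0$. The normals to this hypersurface are matrices of rank one. A good cubature rule should therefore integrate exactly all frequencies close to low-rank matrices.

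### 3.2. The Lattice

We use a classical consequence of the theory of cyclic division algebras. Lattices of this kind also underlie space-time codes with nonvanishing determinant [9].

**Lemma 3.1.** *There is a lattice $\mathcal L\subset\mathbb R^{d\times d}$ of rank $d^2$ such that $|\det L|\ge1$ for every nonzero $L\in\mathcal L$.*

For example, when $d=2$ one can take the matrices $\begin{pmatrix}x&y\\2y'&x'\end{pmatrix}$, where $x,y\in\mathbb Z[(1+\sqrt5)/2]$ and the prime changes the sign of $\sqrt5$.

### 3.3. The Sketching Algorithm

Dual lattices are taken with respect to $\operatorname{tr}(\Xi^\top X)$. We write $\widehat g(\Xi)=\int g(X)e^{-2\pi\mathrm i\operatorname{tr}(\Xi^\top X)}dX$.

**Algorithm 1** (Lattice sketches with scale $\tau\ge1$).

1. Draw $T$ uniformly from $\{T\in\mathbb R^{d\times d}:\|T-I\|_{\rm sp}\le1/2\}$.
2. Let $\Gamma$ be the lattice dual to $\tau T\mathcal L$. Draw $X_0$ uniformly modulo $\Gamma$.
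3. For each $J$ and each $X\in X_0+\Gamma$ with $\chi_J(X)>0$, output the sketch $\Omega_J(X)$ with weight proportional to $\chi_J(X)$.

The lattice $\Gamma$ has minimum distance at least $c/\tau$ and covering radius at most $C/\tau$. Hence there are constants $\tau_0$ and $C_0$ such that, for $\tau\ge\tau_0$, the algorithm outputs between $1$ and $C_0\tau^{d^2}$ sketches.

Random dilations and shifts of Frolov's lattice were introduced by Krieg and Novak [15] and analyzed further by Ullrich [20]. The next lemma adapts their argument, with the determinant in place of the product of coordinates.

**Lemma 3.2.** *If $g$ is bounded, measurable and compactly supported, then*
$$\mathbb E\Big|\operatorname{covol}(\Gamma)\sum_{X\in X_0+\Gamma}g(X)-\int g\Big|^2\le C\tau^{-d^2}\int_{|\det\Xi|\ge(\tau/2)^d}|\widehat g(\Xi)|^2\,d\Xi .$$

### 3.4. Convergence and Remarks

We must bound this Fourier tail uniformly in $A$, although the derivatives of $P(\Omega)$ have no uniform bound. The needed cancellation comes from an identity of Cayley type; see [5] for such identities. For row and column sets $\mathsf r,\mathsf c$ of equal size, let $\det\partial_{\mathsf r,\mathsf c}$ be the corresponding minor of the matrix of operators $\partial/\partial\Omega_{ai}$.

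**Lemma 3.3.** *Let $S$ be a positive semidefinite $n\times n$ matrix. Where $\Omega^\top S\Omega$ is invertible, put*
$$u=\tfrac12\log\det(\Omega^\top S\Omega),\qquad M=S\Omega(\Omega^\top S\Omega)^{-1}.$$
*For a smooth function $\Phi$ on $\mathbb R$, define $\Phi_0=\Phi$ and $\Phi_{k+1}=\Phi_k'+k\Phi_k$. If $|\mathsf r|=|\mathsf c|=k$, then*
$$(\det\partial_{\mathsf r,\mathsf c})\,\Phi(u)=\Phi_k(u)\det M_{\mathsf r,\mathsf c}.$$

Through this identity, every minor of derivatives satisfies the same bound as a single derivative. This yields the key estimate.

**Lemma 3.4.** *Suppose $\operatorname{rank}A\ge\ell$, and let $g(X)$ be an entry of $\chi_J(X)P(\Omega_J(X))$. For every $K>0$,*
$$\int_{|\det\Xi|\ge K}|\widehat g(\Xi)|^2\,d\Xi\le C/K .$$

**Theorem 3.5 (Convergence of lattice sketches).** *For each $N$ there is a design $\mathcal D$ of size $N$, depending only on $n$, $\ell$ and $N$, such that for all $0<\rho<1$,*
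$$\mathcal E(\mathcal D,\rho)\le C(1-\rho)^{-2}N^{-1-1/d}.$$

We add two remarks. First, the worst-case formulation matters. For one fixed invertible $A$, the integrands in (3.1) are smooth, and Lemma 3.2 gives a cubature error that decays faster than any power of $N$.

Second, the constant in Theorem 3.5 grows rapidly with $n$, and $n$ matrix-vector products already determine $A$. The construction establishes the sharp rate in the fixed-dimension regime of [6]. We do not propose it as a practical SVD algorithm.

## 4. Statistical Lower Bounds

**An explicit bound.** The first result has no unspecified constants. Its proof reduces iSVD to a discrepancy problem on the $d$-dimensional sphere. We then expand a Gaussian kernel in powers and apply Welch's inequality [22] term by term. Bilyk and Brauchart [2] use this last device to reprove Beck's theorem.

**Theorem 4.1 (Lower bound for every design).** *Let $0<\rho<1$ and $R=(2N)^{2/d}\min\{d,\,2\log(2N)\}$. Every design of size $N$ satisfies*
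$$\mathcal E(\mathcal D,\rho)\ge\frac{\min\{\rho,\;R^{-1/2}\}}{480\,N}.$$
*The Gaussian design satisfies $\mathcal E\ge\rho/(8N)$. Both bounds already hold over the matrices of rank $\ell+1$ in $\mathcal A_\rho$.*

In particular, fix $\rho$. For all $N\le2^{d-1}$, the worst-case root mean squared error is at least a constant times $N^{-1/2}(\log 2N)^{-1/4}$, and this constant is independent of the dimensions.

If instead $N$ is fixed and $\rho$ is small, that error is at least $\sqrt{\rho/(480N)}$. Thus no design makes it decay in proportion to the usual power-iteration factor $\rho$.

**Two distinct singular values.** The matrices used for Theorem 4.1 are rank deficient or strongly graded. The next result shows that neither feature is responsible for the rate. Its proof uses the positivity method of Cassels and Montgomery [17].

**Theorem 4.2.** *Let $m=n$. There is $c>0$ such that the following holds for every design of size $N$ and every $0<\gamma\le cN^{-1/d}$. If $V_\ell$ is uniform on $\mathcal S_{n,\ell}$ and independent of the design, and*
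$$B=V_\ell V_\ell^\top+\gamma(I-V_\ell V_\ell^\top),$$
*then $\mathbb E\,\mathrm{err}^2\ge c\gamma/N$.*

## 5. Conclusions

We have found the best worst-case error that iSVD can reach through the choice of nonadaptive sketches and nonnegative weights. For a fixed gap and fixed dimensions, its Monte Carlo exponent $1/2$ can be raised to $1/2+1/(2(n-\ell))$ and no further.

Three questions remain. Our construction uses unequal weights, and we do not know whether equal weights attain the same rate. Our lower bounds concern the whole integrated subspace, and do not determine the optimal rate after truncation to rank $k<\ell$. Finally, the sharp dependence on $n$ in Theorem 2.2 is open.

## Appendix

### A.1. Proof of Lemma 2.1

(a) Put $H=\overline P-I/2$ and $\Delta=\Pi-\overline Q\,\overline Q^\top$. Since $\overline Q\,\overline Q^\top$ commutes with $\overline P$,
$$(I-\Pi)\overline P\,\Pi=(I-\Pi)(H\Delta-\Delta H)\Pi .$$
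Now use $\|H\|_{\rm sp}\le1/2$.

(b) We quantify the row-swapping argument of [6, Theorem 2.1]. For Gaussian $\Omega$, the $m\times\ell$ matrix $Z=V^\top\Omega$ is standard Gaussian. Changing the signs of its rows shows that $U^\top P_\infty U$ is diagonal, say with entries $\lambda_j$.

Put $s_j=\sigma_j(B)^2$ and $s_J=\prod_{j\in J}s_j$. Let $\delta_J$ be the squared minor of $Z$ on the rows $J$, where $|J|=\ell$. By the Cauchy–Binet formula,
$$\lambda_j=\mathbb E\Big[\frac1t\sum_{J\ni j}s_J\delta_J\Big],\qquad t=\sum_Js_J\delta_J .$$

For $a<b$, write $t=t_0+s_at_a+s_bt_b$. Here $s_at_a$ collects the sets containing $a$ but not $b$, and $s_bt_b$ those containing $b$ but not $a$. Swapping rows $a$ and $b$ of $Z$ preserves its law, fixes $t_0$, and exchanges $t_a$ and $t_b$. Let $t'$ be the value of $t$ after the swap. Then
$$2(\lambda_a-\lambda_b)=\mathbb E\Big[\frac{s_at_a-s_bt_b}{t}+\frac{s_at_b-s_bt_a}{t'}\Big]
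=\mathbb E\,\frac{(s_a-s_b)t_0(t_a+t_b)+2(s_a^2-s_b^2)t_at_b}{t\,t'}\ge0 .$$

Now take $a=\ell$, $b=\ell+1$, $J_1=\{1,\dots,\ell\}$ and $J_2=\{1,\dots,\ell-1,\ell+1\}$. We have $s_at_a\ge s_{J_1}\delta_{J_1}$, $s_at_b\ge s_{J_1}\delta_{J_2}$, and $t,t'\le s_{J_1}\sum_J\delta_J$. Therefore
$$\lambda_\ell-\lambda_{\ell+1}\ge(1-\rho^4)\,\mathbb E\frac{\delta_{J_1}\delta_{J_2}}{(\sum_J\delta_J)^2}\ge c(1-\rho).$$
The columns of $\overline Q$ span a leading eigenspace of $\alpha\overline P$. Weyl's inequality and the $\sin\Theta$ theorem [7] give $\mathrm{err}\le2\|\alpha\overline P-P_\infty\|_{\rm sp}/(\lambda_\ell-\lambda_{\ell+1})$, which proves (b).

(c) Let $O$ be an orthonormal basis of a uniform $\ell$-dimensional subspace of $\mathbb R^n$, and put $\xi=|\det(V_\ell^\top O)|$. Then $\xi^2$ is Wilks' statistic. It is distributed as a product of independent variables $b_j\sim\mathrm{Beta}(j/2,d/2)$, $1\le j\le\ell$ [18, Chapter 10]. We have $\Pr(b_1^{1/2}\le x)\le Cx$, and $\mathbb E\,b_j^{-1/2}<\infty$ for $j\ge2$. Conditioning on $b_2,\dots,b_\ell$ gives
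$$\Pr(\xi\le x)\le Cx\qquad(x>0). \tag{A.1}$$

All singular values of $V_\ell^\top O$ lie in $[\xi,1]$. Hence the range of $BO$ is the graph, over the range of $\Pi$, of a linear map of norm at most $\rho/\xi$. By (A.1),
$$\mathbb E\|\overline P-P_\infty\|_F^2\le\frac1N\mathbb E\|P(O)-\Pi\|_F^2\le\frac{2\ell}N\,\mathbb E\min\{1,\rho^2/\xi^2\}\le\frac{C\rho}N.\qquad\square$$

### A.2. Proof of Lemma 3.1

By Dirichlet's theorem, choose a prime $b\equiv1\pmod{2d}$ and a prime $a$ that is a primitive root modulo $b$. The degree-$d$ subfield of $\mathbb Q(e^{2\pi\mathrm i/b})$ is totally real and cyclic, and $a$ is inert in it. Let $\mathcal O$ be its ring of integers and $\psi$ a generator of its Galois group.

Put $D(x)=\operatorname{diag}(x,\psi x,\dots,\psi^{d-1}x)$. Define $W$ by $We_{k+1}=e_k$ for $1\le k<d$ and $We_1=ae_d$. Then $W^d=aI$ and $WD(x)=D(\psi x)W$. Set
$$\mathcal L=\Big\{\sum_{k=0}^{d-1}D(x_k)W^k:\ x_k\in\mathcal O\Big\}.$$
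The summands occupy different cyclic diagonals, and $\mathcal O$ embeds as a full lattice in $\mathbb R^d$. Thus $\mathcal L$ is a lattice of rank $d^2$.

Applying $\psi$ to the entries of $L\in\mathcal L$ gives $WLW^{-1}$. So $\det L$ is an algebraic integer fixed by $\psi$, and hence lies in $\mathbb Z$. It remains to show that $\det L\ne0$ when $L\ne0$.

Modulo the $\psi$-invariant prime ideal $a\mathcal O$, the matrix $L$ is upper triangular with diagonal $D(x_0)$. Hence $\det L\neq0$ if $x_0\notin a\mathcal O$. If $x_0\in a\mathcal O$, then $LW^{-1}\in\mathcal L$, and we repeat the argument with this matrix. The process stops, because $LW^{-dj}=a^{-j}L$ tends to zero and $\mathcal L$ is discrete. $\square$

### A.3. Proof of Lemma 3.2

Given $T$, the cubature sum is a bounded periodic function of $X_0$. Its Fourier coefficients are $\widehat g(\tau TL)$, $L\in\mathcal L$. By Parseval's identity, the mean squared error is $\sum_{L\neq0}\mathbb E|\widehat g(\tau TL)|^2$.

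The map $T\mapsto\Xi=\tau TL$ has Jacobian $|\det(\tau L)|^d$. The mean squared error is therefore $C\int|\widehat g(\Xi)|^2\nu(\Xi)\,d\Xi$, where
$$\nu(\Xi)=\sum_{L\ne0}|\det(\tau L)|^{-d}\,\mathbf 1\{\|\Xi(\tau L)^{-1}-I\|_{\rm sp}\le1/2\}.$$

If $L$ contributes to this sum, the singular values of $\Xi(\tau L)^{-1}$ lie in $[1/2,3/2]$. Consequently
$$|\det\Xi|\ge(\tau/2)^d,\qquad|\det(\tau L)|\ge(2/3)^d|\det\Xi|,\qquad\|\tau L\Xi^{-1}\|_{\rm sp}\le2 .$$
Put $\delta=\tau|\det\Xi|^{-1/d}\le2$. For $L\ne L'$, Lemma 3.1 gives
$$\|\tau(L-L')\Xi^{-1}\|_{\rm sp}\ge|\det(\tau(L-L')\Xi^{-1})|^{1/d}\ge\delta .$$
By comparing volumes, at most $(1+4/\delta)^{d^2}\le(6/\delta)^{d^2}$ matrices $L$ contribute. Thus $\nu(\Xi)\le9^{d^2}\tau^{-d^2}$, and $\nu(\Xi)=0$ unless $|\det\Xi|\ge(\tau/2)^d$. $\square$

### A.4. Proof of Lemma 3.3

Write $G=\Omega^\top S\Omega$ and $\partial_{ai}=\partial/\partial\Omega_{ai}$. Direct differentiation gives
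$$\partial_{ai}u=M_{ai},\qquad\partial_{bj}M_{ai}=(S-S\Omega G^{-1}\Omega^\top S)_{ab}(G^{-1})_{ji}-M_{aj}M_{bi}. \tag{A.2}$$

Let $\varepsilon_{ai}=e_a\otimes e_i$ in the ordinary tensor product of the exterior algebras of $\mathbb R^n$ and $\mathbb R^\ell$. These elements commute and satisfy $\varepsilon_{ai}\varepsilon_{bj}=-\varepsilon_{bi}\varepsilon_{aj}$. Put
$$\mathfrak d=\sum_{a,i}\varepsilon_{ai}\partial_{ai},\qquad\mu=\mathfrak du=\sum_{a,i}\varepsilon_{ai}M_{ai}.$$

The first term of $\partial_{bj}M_{ai}$ in (A.2) is symmetric in $a$ and $b$, so it contributes nothing to $\mathfrak d\mu$. The second term gives $\mathfrak d\mu=\mu^2$. Hence
$$\mathfrak d\big(\Phi_k(u)\mu^k\big)=\Phi_{k+1}(u)\mu^{k+1},$$
and $\mathfrak d^k\Phi(u)=\Phi_k(u)\mu^k$ by induction. The coefficients of $e_{\mathsf r}\otimes e_{\mathsf c}$ in $\mathfrak d^k$ and $\mu^k$ are $k!\det\partial_{\mathsf r,\mathsf c}$ and $k!\det M_{\mathsf r,\mathsf c}$, respectively. $\square$

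### A.5. Proof of Lemma 3.4

Scale $B$ so that $\sigma_1(B)\cdots\sigma_\ell(B)=1$. Then $\mathcal B=\wedge^\ell B$ has norm one. Let $\omega_1,\dots,\omega_\ell$ be the columns of $\Omega=\Omega_J(X)$, and put
$$\omega=\omega_1\wedge\dots\wedge\omega_\ell,\qquad v(X)=\|\mathcal B\omega\|=\det(\Omega^\top B^\top B\Omega)^{1/2}.$$
All estimates below are on the support of $\chi_J$, where $\Omega$ is bounded.

(i) *The set where $v$ is small.* Since $\det(\Omega^\top\Omega)\ge1$,
$$v\ge|\det(V_\ell^\top\Omega)|\ge|\det(V_\ell^\top O)|,$$
where $O$ is an orthonormal basis of the range of $\Omega$. The chart density of the uniform distribution is bounded below on compact sets. So (A.1) gives $\operatorname{vol}\{v\le x\}\le Cx$. Summing over dyadic ranges of $v$, we obtain
$$\int_{v\ge\epsilon}v^{-2}\,dX\le C/\epsilon. \tag{A.3}$$

(ii) *A smooth approximation.* Write $g=\chi_Jf$, where $f=\operatorname{tr}(HP(\Omega))$, $H$ is symmetric and $\|H\|_{\rm sp}\le1$. Let $u_t$ and $M_t$ be as in Lemma 3.3 for $S=B^\top e^{2tH}B$. On $\{v>0\}$, we have $u_0=\log v$ and $\partial_tu_t|_{t=0}=f$.

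Fix a smooth $\Phi$ with $\Phi=0$ on $(-\infty,0]$, $0\le\Phi'\le1$, and $\Phi'=1$ on $[1,\infty)$. For $0<\epsilon\le1$, define
$$f_\epsilon=f\,\Phi'(\log(v/\epsilon))=\partial_t\Phi(u_t-\log\epsilon)\big|_{t=0},$$
with $f_\epsilon=0$ where $v=0$. This function is smooth. It vanishes for $v\le\epsilon$ and equals $f$ for $v\ge e\epsilon$. By (i), the function $g_\epsilon=\chi_Jf_\epsilon$ satisfies
$$\|g-g_\epsilon\|_{L^2}^2\le C\epsilon. \tag{A.4}$$

(iii) *The minors of $M_t$.* With $E_t=\wedge^\ell e^{2tH}$, the exterior product of the columns of $M_t$ is
$$y_t=\frac{\mathcal B^\top E_t\mathcal B\omega}{\langle\mathcal B\omega,E_t\mathcal B\omega\rangle}.$$
At $t=0$ we have $\|y_t\|\le1/v$ and $\|\partial_ty_t\|\le4\ell/v$. Because $M_t^\top\Omega=I_\ell$,
$$\det(M_t)_{\mathsf r,\mathsf c}=\pm\Big\langle y_t,\ \bigwedge_{a\in\mathsf r}e_a\wedge\bigwedge_{i\notin\mathsf c}\omega_i\Big\rangle .$$
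Thus every minor of $M_t$ of positive order, and its $t$-derivative, is at most $C/v$ in absolute value at $t=0$.

(iv) *The determinant of derivatives.* For $1\le k\le\ell$, the functions $\Phi_k$ and $\Phi_k'$ are bounded and vanish on $(-\infty,0]$. Apply Lemma 3.3 to $\Phi(u_t-\log\epsilon)$ and differentiate in $t$. By (iii), every minor of positive order satisfies
$$|(\det\partial_{\mathsf r,\mathsf c})f_\epsilon|\le Cv^{-1}\mathbf 1\{v\ge\epsilon\}.$$
A minor of $\partial/\partial X$ either is one of these operators or involves a dummy column. In the latter case it annihilates $f_\epsilon$.

Let $\Box=\det(\partial/\partial X)$. The expansion of the determinant of a sum shows that $\Box(\chi_Jf_\epsilon)$ is a signed sum of products. Each product is a minor of $\partial/\partial X$ applied to $\chi_J$, times the complementary minor applied to $f_\epsilon$. By (A.3) and $|f_\epsilon|\le\ell$,
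$$\|\Box g_\epsilon\|_{L^2}^2\le C/\epsilon. \tag{A.5}$$

(v) *The Fourier tail.* The Fourier transform of $\Box g_\epsilon$ is $(2\pi\mathrm i)^d\det\Xi\cdot\widehat g_\epsilon$. Plancherel's theorem, (A.4) and (A.5) give
$$\int_{|\det\Xi|\ge K}|\widehat g|^2\le C\epsilon+\frac C{K^2\epsilon}.$$
For $K\ge1$, take $\epsilon=1/K$. For $K<1$, use $\|g\|_{L^2}\le C$. $\square$

### A.6. Proof of Theorem 3.5

Put $\tau=(N/C_0)^{1/d^2}$. If $\tau<\tau_0$, then $N$ is bounded, and any design works because $\mathrm{err}\le1$.

Otherwise run Algorithm 1, and pad its output to size $N$ with sketches of weight zero. The matrix
$$\widetilde P=\operatorname{covol}(\Gamma)\sum_J\sum_{X\in X_0+\Gamma}\chi_J(X)P(\Omega_J(X))$$
is a positive multiple of $\overline P$. Applying Lemmas 3.2 and 3.4 to each entry of each term in (3.1) gives
$$\mathbb E\|\widetilde P-P_\infty\|_F^2\le C\tau^{-d^2-d}\le CN^{-1-1/d}.$$
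Lemma 2.1(b) completes the proof. $\square$

### A.7. Proof of Theorem 4.1

Write $\mathcal E=\mathcal E(\mathcal D,\rho)$. All auxiliary random variables are independent of the design.

(i) *Reduction to a sphere.* By Fubini's theorem, we can fix $W\in\mathcal S_{n,\ell-1}$ such that almost surely every $W^\top\Omega_i$ has rank $\ell-1$. For $\ell=1$, $W$ is empty. Let $W_\perp\in\mathcal S_{n,d+1}$ span the orthogonal complement. The range of $\Omega_i$ meets this complement in a line, spanned by $W_\perp\eta_i$ for a unit vector $\eta_i\in\mathbb R^{d+1}$.

Let $\nu$ be the signed measure $\sum_iw_i\delta_{\eta_i}$ minus the uniform probability measure on the sphere. For a rank-two matrix $G\in\mathbb R^{2\times(d+1)}$, define
$$\Delta(G)=\int\frac{G\eta\,\eta^\top G^\top}{\|G\eta\|^2}\,d\nu(\eta).$$
For the random matrices $G$ used below, all $G\eta_i$ are almost surely nonzero.

Let $[v,v']$ be uniform on $\mathcal S_{d+1,2}$, and put $G_\beta=\operatorname{diag}(1,\beta)[v,v']^\top$ for $0<\beta\le1$. Write
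$$\Delta(G_\beta)=\begin{pmatrix}a&b\\b&-a\end{pmatrix},\qquad D(\beta)=\mathbb E\,b^2 .$$
By symmetry, the uniform measure contributes nothing to $b$.

For $\beta\le\rho$ and $s\ge1$, let $B$ have the row blocks $sW^\top$, $G_\beta W_\perp^\top$ and $0$. This input lies in $\mathcal A_\rho$ and has rank $\ell+1$, and $\Pi$ projects onto the first $\ell$ coordinates. As $s\to\infty$, the range of $B\Omega_i$ converges to the span of $e_1,\dots,e_{\ell-1}$ and $(0,G_\beta\eta_i,0)$. Hence $\overline P_{\ell+1,\ell}\to b$. Lemma 2.1(a) and bounded convergence give
$$D(\beta)\le\mathcal E\qquad(0<\beta\le\rho). \tag{A.6}$$

(ii) *The off-diagonal entry controls the whole matrix.* Let $\theta_i$ be the argument of $v^\top\eta_i+\mathrm i\,v'^\top\eta_i$. Put $\zeta_k=\sum_iw_ie^{2\mathrm ik\theta_i}$ and $r=(1-\beta)/(1+\beta)$.

The first column of the projection onto $(\cos\theta,\beta\sin\theta)$, read as a complex number, is
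$$\frac1{1-\mathrm i\beta\tan\theta}=\frac1{1+\beta}+\frac{2\beta}{(1+\beta)^2}\sum_{k\ge1}(-r)^{k-1}e^{2\mathrm ik\theta}.$$
Therefore
$$a+\mathrm ib=\frac{2\beta}{(1+\beta)^{2}}\sum_{k\ge1}(-r)^{k-1}\zeta_k.$$

Rotating $(v,v')$ in its plane preserves its law and shifts all $\theta_i$ by the same angle. So $\mathbb E\zeta_j\zeta_k=0$ for $j,k\ge1$, and $\mathbb E\zeta_j\overline{\zeta_k}=0$ for $j\ne k$. It follows that
$$\mathbb E\,a^2=\mathbb E\,b^2=D(\beta)=\frac{2\beta^2}{(1+\beta)^4}\sum_{k\ge1}r^{2k-2}\,\mathbb E|\zeta_k|^2. \tag{A.7}$$
In particular, $D(\beta)/\beta^2$ is nonincreasing. With (A.6), this gives $D(\beta)\le(1+\beta^2/\rho^2)\,\mathcal E$ for all $0<\beta\le1$.

For the Gaussian design, the $\theta_i$ are independent and uniform modulo $\pi$, so $\mathbb E|\zeta_k|^2=1/N$. Then
$$\mathcal E\ge D(\rho)=\frac{\rho}{2N(1+\rho)^2}\ge\frac\rho{8N},$$
which is the second bound.

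(iii) *A Gaussian input.* Put $\gamma=\min\{\rho,R^{-1/2}\}/30$. Let $G$ have rows $g_1^\top$ and $\gamma g_2^\top$, where $g_1,g_2$ are independent standard Gaussian vectors in $\mathbb R^{d+1}$. Its singular value ratio satisfies $\beta\le\gamma\|g_2\|/\|g_1\|$. Since $d\ge2$,
$$\mathbb E\beta^2\le\gamma^2\frac{d+1}{d-1}\le3\gamma^2.$$
Given $GG^\top$, the right singular vectors of $G$ form a uniform frame. Since $\|\Delta(G)\|_{\rm sp}^2=a^2+b^2$, step (ii) gives
$$\mathbb E\,\Delta(G)_{22}^2\le2\,\mathbb E D(\beta)\le2\Big(1+\frac1{300}\Big)\mathcal E. \tag{A.8}$$

(iv) *Expansion of the kernel.* We have $\Delta(G)_{22}=\int f(g_1^\top\eta,g_2^\top\eta)\,d\nu(\eta)$, where
$$f(y,x)=\frac{\gamma^2x^2}{y^2+\gamma^2x^2}.$$
Let $\kappa(t)=\mathbb Ef(y,x)f(y',x')$, where $(y,y')$ and $(x,x')$ are independent standard Gaussian pairs, each with correlation $t$. Since $f$ is even, its Hermite expansion gives $\kappa(t)=\sum_{j\ge0}c_jt^{2j}$ with $c_j\ge0$. Conditionally on the design,
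$$\mathbb E\,\Delta(G)_{22}^2=\sum_jc_j\iint(\eta^\top\eta')^{2j}\,d\nu\,d\nu=\sum_jc_j\Big[\sum_{i,i'}w_iw_{i'}(\eta_i^\top\eta_{i'})^{2j}-\mu_j\Big].$$
Here $\mu_j$ is the $2j$th moment of one coordinate of a uniform unit vector.

Each bracket equals $\|\int\eta^{\otimes2j}d\nu\|^2$ and so is nonnegative. Keeping only the terms with $i=i'$ shows that it is also at least $1/N-\mu_j$. Moreover,
$$\mu_j=\prod_{k=0}^{j-1}\Big(1-\frac d{2k+1+d}\Big)\le\prod_{k=0}^{j-1}\Big(1+\frac2{2k+1+d}\Big)^{-d/2}\le\Big(1+\frac jd\Big)^{-d/2}.$$
With $z=(2/d)\log(2N)$, we have $R/d=e^z\min\{1,z\}\ge e^z-1$. Hence $\mu_j\le1/(2N)$ for $j\ge R$, and
$$\mathbb E\,\Delta(G)_{22}^2\ge\frac1{2N}\sum_{j\ge R}c_j. \tag{A.9}$$

(v) *The high-degree coefficients.* Formula (A.7) for a single point gives
$$\kappa(1)\ge\operatorname{Var}f=\frac{\gamma}{2(1+\gamma)^2}\ge0.468\gamma.$$
Also $\int f(y,x)\,dy=\pi\gamma|x|$, the density of $(y,y')$ is at most $(2\pi\sqrt{1-t^2})^{-1}$, and $\mathbb E|xx'|\le1$. Thus $\kappa(t)\le\pi\gamma^2/(2\sqrt{1-t^2})$.

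Take $t^2=R/(R+1)$, so that $t^{-2j}\le e$ for $j<R$. Since $R\ge1$ and $\gamma\sqrt R\le1/30$,
$$\sum_{j<R}c_j\le e\,\kappa(t)\le\frac{e\pi}{\sqrt2}\gamma^2\sqrt R\le0.202\gamma .$$
Therefore $\sum_{j\ge R}c_j\ge0.26\gamma$. Combining this with (A.8) and (A.9) gives $\mathcal E\ge\gamma/(16N)$, which is the first bound. $\square$

### A.8. Proof of Theorem 4.2

Condition on the design. We may assume that $\Omega_i\in\mathcal S_{n,\ell}$, and we write $V$ for $V_\ell$.

(i) *Standard facts.* Let $x\sim\mathrm{Beta}(\ell/2,d/2)$. Let $p_k$ be its orthogonal (Jacobi) polynomials, normalized by $p_k(1)=1$, and put $n_k=1/\mathbb E\,p_k(x)^2$. Since $d\ge\ell$, we have $|p_k|\le1$ on $[0,1]$ [19, Theorem 7.32.1]. The norm formula and Rodrigues' formula [19, Section 4.3] give, for $k\ge1$ and smooth $h$,
$$n_k\asymp k^{d-1},\qquad\mathbb E[h(x)p_k(x)]=\frac{\mathbb E[h^{(k)}(x)\,x^k(1-x)^k]}{(d/2)_k}, \tag{A.10}$$
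where $(\cdot)_k$ is the rising factorial.

We also use the following facts about the Grassmann manifold; see [14].

- The functions $\Omega\mapsto p_k(\|\Omega^\top v\|^2)$, $\|v\|=1$, span a copy $\mathcal H_k$ of the spherical harmonics of degree $2k$ on $\mathbb R^n$. Thus $\dim\mathcal H_k\asymp k^{n-2}$ for $k\ge1$, and the Laplacian acts on $\mathcal H_k$ as $-2k(2k+n-2)$.
- The reproducing kernel of $\mathcal H_k$ is $(\dim\mathcal H_k)Z_k$. Here $Z_k(V,\Omega)$ is the average of $p_k(\|\Omega^\top v\|^2)$ over unit vectors $v$ in the range of $V$.
- A continuous orthogonally invariant kernel $\mathcal K$ acts on $\mathcal H_k$ as the scalar $m_k=\mathbb E_\Omega[\mathcal K(V,\Omega)\,p_k(\|\Omega^\top v\|^2)]$, where $\Omega$ is uniform and $v$ is any such vector.

In particular, $a_k=\sum_{i,i'}w_iw_{i'}Z_k(\Omega_i,\Omega_{i'})$ is nonnegative.

(ii) *The error as a gradient.* Put $\mathcal K(V,\Omega)=\log\det(\Omega^\top B^2\Omega)$ and $F(V)=\sum_iw_i\mathcal K(V,\Omega_i)$. Differentiating $B^2=\gamma^2I+(1-\gamma^2)VV^\top$ gives
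$$(I-\Pi)\overline PV=\frac\gamma{2(1-\gamma^2)}\nabla F(V).$$
The projection of $F$ onto $\mathcal H_k$ has squared norm $m_k^2(\dim\mathcal H_k)a_k$. By Lemma 2.1(a),
$$\mathbb E\,\mathrm{err}^2\ge\frac{\gamma^2}{4\ell}\,\mathbb E\|\nabla F\|_F^2\ge c\gamma^2\sum_{k\ge1}k^nm_k^2a_k. \tag{A.11}$$

(iii) *The multipliers.* Fix $V$ and $v$. A uniform subspace can be generated by the basis
$$\sqrt x\,v+\sqrt{1-x}\,\omega_1,\quad\omega_2,\ \dots,\ \omega_\ell,$$
where $(\omega_j)$ is a uniform orthonormal frame in $v^\perp$, independent of $x$. Let $\beta\in[\gamma,1]$ be the distance from $B\omega_1$ to the span of $B\omega_2,\dots,B\omega_\ell$. Then $\mathcal K$ equals $\log(\beta^2+(1-\beta^2)x)$ plus a term independent of $x$. By (A.10),
$$|m_k|=\frac{(k-1)!}{(d/2)_k}\,\mathbb E\Big[(1-x)^k\Big(\frac{(1-\beta^2)x}{\beta^2+(1-\beta^2)x}\Big)^k\Big].$$

Almost surely, exactly one vector $y\in\omega_1+\operatorname{span}(\omega_2,\dots,\omega_\ell)$ is orthogonal to $V$. Its law does not depend on $\gamma$, and $\beta\le\gamma\|y\|$. Choose $c_0>0$ with $\Pr(\|y\|\le1/(2c_0))\ge1/2$.

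For $1\le k\le c_0/\gamma$, consider the event that $\beta\le1/(2k)$ and $1/(4k)\le x\le1/(2k)$. It has probability at least $ck^{-\ell/2}$, and on it the integrand is at least $e^{-4/3}/2$. The prefactor is of order $k^{-d/2}$. Hence
$$|m_k|\ge ck^{-n/2}\qquad(1\le k\le c_0/\gamma). \tag{A.12}$$

(iv) *Positivity.* Put $K=\lfloor c_0/(2\gamma)\rfloor$ and
$$h=\Big(\sum_{k=0}^Kn_kp_k\Big)^2\Big/\Big(\sum_{k=0}^Kn_k\Big)^2.$$
Then $h\ge0$, $h(1)=1$, and $h_0:=\mathbb Eh(x)=1/\sum_{k\le K}n_k$. If the constant in the theorem is small enough, then $K\ge1$ and $h_0\le CK^{-d}\le1/(2N)$.

We can write $h=\sum_{k\le2K}n_kh_kp_k$, where $h_k=\mathbb E[h(x)p_k(x)]$ and $|h_k|\le h_0$. Average $h(\|\Omega_{i'}^\top v\|^2)$ over unit vectors $v$ in the range of $\Omega_i$, and sum with the weights $w_iw_{i'}$. All these averages are nonnegative, and those with $i=i'$ equal one. Therefore
$$\frac1N\le\sum_{k=0}^{2K}n_kh_ka_k\le h_0+h_0\sum_{k=1}^{2K}n_ka_k\le\frac1{2N}+\frac CK\sum_{k=1}^{2K}a_k .$$
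So $\sum_{k=1}^{2K}a_k\ge cK/N$. With (A.11) and (A.12), this gives $\mathbb E\,\mathrm{err}^2\ge c\gamma^2K/N\ge c\gamma/N$. $\square$
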